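# Scheduled Covariance Intersection for Distributed Pose Estimation: Linearized Error Bounds of Minimax Order in the Network Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sharpens the stability theorem for the distributed invariant Kalman filter with covariance intersection (DInCIKF) of Li *et al.*, in the same linearized error model. That theorem asserts bounded mean-square error on a fixed network and gives no rate. We replace the fusion weights by a periodic schedule, which needs a common clock and each agent's depth. Suppose every agent hears from the preceding level at least once in any $B$ steps. After $65Bd^2$ steps, the error covariance at depth $d$ is then at most a constant times that of $Bd$ steps of dead reckoning, which has order $(Bd)^5$. The constant depends on neither the network nor the initialization. On every fixed network and for $d\ge2$, this order is optimal among all estimators that communicate one hop per step, in the worst case over correlations between the agents' process noises. In contrast, any constant weights make the filter's predicted covariance at least of order $2^d$. With the original inverse-trace weights, the true error can diverge on a path of three agents.

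## I. Introduction

In a robot team, often only a few members see known features. The others obtain their poses through chains of relative measurements. The usable size of the team therefore depends on how the error grows along such chains.

The invariant extended Kalman filter [2] gives inertial navigation a trajectory-independent error transition. Covariance intersection (CI) [3] fuses estimates whose correlation is unknown. Li *et al.* [1] combine the two in the DInCIKF. Their main result, [1, Theorem 2], states that the linearized error is bounded in mean square if the network is fixed and has a spanning tree rooted at the environment. It does not quantify the bound. Its proof also uses positive lower bounds on the CI weights, which are not derived from the weight rule.

Several related guarantees are known. Battistelli and Chisci [4] prove stability of CI filters in which all nodes estimate one common state. Hu *et al.* [5] extend this to time-varying graphs, with weights bounded below. Chang *et al.* [6] prove boundedness for cooperative localization with constant weights, each robot tracking the whole team. Li *et al.* [7] carry the argument of [1] over to object-level SLAM. Yaqubi *et al.* [8] bound the error of a chain of invariant filters through products of per-link gains. Barooah and Hespanha [9] find the dependence on distance for optimal estimation of static variables from relative measurements. We know of no earlier result that determines this dependence for the DInCIKF.

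The difficulty is that a message carries a pose but no velocity. An agent has to infer its velocity from earlier messages, and CI charges for the weight kept on them. This loss can compound from hop to hop, much like string instability in vehicle platoons [10]. Lenzen *et al.* [11] found a similar exponential growth in clock synchronization and removed it by flooding short pulses. We take the idea of pulses from them. Our very unequal weighting of new and old data follows the principle of optimal extrapolation designs [12].

The contributions, all within the linearized model, are as follows.

1. With scheduled weights, the error covariance at depth $d$ is eventually bounded by a constant times the dead-reckoning covariance over $Bd$ steps. The graph may switch, provided each agent hears from the preceding level in every $B$ steps (Theorem 1).
2. For $d\ge2$, on any fixed graph whose links operate every $B$ steps, no estimator communicating one hop per step beats this order in any direction, in the worst case over process noise correlations (Theorem 2).
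3. On any fixed graph, constant weights make the predicted covariance exponential in $d$. So does a fixed positive lower bound on the total neighbor weight (Theorem 3). On a path with a common constant weight, the true error is exponential too (Proposition 2).
4. If the inverse-trace rule of [1] is applied to the matrices being fused, the conclusion of [1, Theorem 2] can fail (Proposition 1). Some change of weights is therefore necessary.

Section II collects preliminaries and Section III states the problem. Section IV gives the filter and the schedule, which Section V analyzes. Section VI contains two examples, and Section VII concludes. Technical proofs are in the Appendix.

## II. Preliminaries

Matrix inequalities are in the positive semidefinite order, $\|\cdot\|$ is the spectral norm, and $\operatorname{Cov}(\xi)\triangleq\mathbf E[\xi\xi^\top]$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

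### A. Consistency and Covariance Intersection

**Definition 1.** A matrix $P$ is *consistent* for an error $\xi$ if $\operatorname{Cov}(\xi)\le P$.

We use the following form of the Gauss–Markov inequality.

**Lemma 1.** *Let $P^{-1}=\epsilon\bar P^{-1}+(1-\epsilon)J^\top S^{-1}J$ with $\bar P,S>0$ and $0<\epsilon<1$. If $M=M_1+M_2J$, then*
$$MPM^\top\le\frac{M_1\bar PM_1^\top}{\epsilon}+\frac{M_2SM_2^\top}{1-\epsilon}.$$

### B. Invariant Error and Its Scaling

The logarithmic right-invariant error on $SE_2(3)$ is a vector $(\theta,p,v)\in\mathbb R^9$ of attitude, position and velocity components. Let $\Delta t$ be the sampling interval, $g\neq0$ the gravity vector, and $g^\wedge$ its cross-product matrix. The error transition is [1]
$$A=\begin{bmatrix}I&0&0\\ \frac12\Delta t^2g^\wedge&I&\Delta t\,I\\ \Delta t\,g^\wedge&0&I\end{bmatrix}.\tag{1}$$

Choose the global frame so that $g=|g|e$ with $e=(0,0,1)^\top$. Except in Proposition 1, we use the coordinates $(|g|\Delta t^2\theta,\ p,\ \Delta t\,v)$, and all noise bounds refer to them. Then $A=\Phi(1)$, where
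$$\Phi(s)\triangleq\exp(sN)=\begin{bmatrix}I&0&0\\ \frac12s^2e^\wedge&I&sI\\ se^\wedge&0&I\end{bmatrix},\qquad N(\theta,p,v)\triangleq(0,v,e^\wedge\theta).\tag{2}$$
Note that $\|\Phi(s)\|\le1+|s|+s^2/2$. For integers $T\ge1$, define
$$W_T\triangleq\sum_{a=0}^{T-1}A^a(A^a)^\top,\qquad D_T\triangleq\operatorname{diag}(T,T,T,\ T^5,T^5,T^3,\ T^3,T^3,T)^{1/2}.\tag{3}$$
Thus $W_T$ is the covariance accumulated in $T$ steps of dead reckoning with unit noise.

**Lemma 2.** *For integers $1\le T\le T'$:*

*(i) $D_T^{-1}AD_T=\Phi(1/T)$ and $D_T^2\ge TI$;*

*(ii) $(T'/T)D_T^2\le D_{T'}^2\le(T'/T)^5D_T^2$;*

*(iii) $cD_T^2\le W_T\le CD_T^2$.*

Both lemmas are proved in the Appendix.

## III. Problem Formulation

*1) System Kinematics.* There are $n$ agents. To first order, the invariant deviation $x_i$ of agent $i$ from its dead-reckoned trajectory obeys
$$x_i(k+1)=Ax_i(k)+w_i(k).\tag{4}$$

*2) Measurement Model.* Let $J=[I_6\ \ 0_{6\times3}]$ select the pose. The environmental and relative measurements are
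$$y_{if}=Jx_i-n_{if},\qquad y_{ij}=J(x_i-x_j)-n_{ij}.\tag{5}$$

**Assumption 1.** The noises have zero mean and known deterministic covariances, with
$$0<qI\le Q_i(k)\le\bar qI,\qquad 0<R_{if}(k),R_{ij}(k)\le\bar rI .$$
The initial data, the vectors $(w_1(k),\dots,w_n(k))$ for $k\ge0$, and the individual measurement noises are mutually independent. Each initial covariance $\bar P_i(0)>0$ is consistent.

The correlation between $w_i(k)$ and $w_j(k)$ is arbitrary and unknown to the agents.

**Remark 1.** This is the model in which [1] proves stability. The environmental Jacobian there has an extra factor, which equals the identity at zero residual. The proof in [1] treats this factor as a constant invertible matrix, so it can be absorbed into $R_{if}$.

*3) Communication Network.* Let $\bar{\mathcal G}(k)$ be a deterministic sequence of digraphs on the agents and one further node $f$, which represents the environment. An edge $(f,i)$ means that $i$ measures $y_{if}(k)$. An edge $(j,i)$ means that agent $j$ has $y_{ij}(k)$ and can transmit to $i$. These agents $j$ form the set $\mathcal N_i(k)$.

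**Assumption 2.** There are an integer $B\ge1$ and integer levels $d_i\ge1$, with $d_f=0$, such that in any $B$ consecutive steps each agent $i$ has an incoming edge from some node of level $d_i-1$. Only agents of level 1 have edges from $f$.

We also call $d_i$ the depth of $i$. The last requirement can always be met by discarding measurements. A fixed graph with a spanning tree rooted at $f$, as in [1], satisfies Assumption 2 with $B=1$ and $d_i$ the distance from $f$. The assumption also allows intermittent links and changing parents.

The problem is *to choose the CI weights so that the error of agent $i$ grows as slowly as possible with $d_i$ and $B$, uniformly over the rest of the network.*

## IV. Distributed Invariant Kalman Filter with Scheduled Weights

Subsections A–C restate the filter of [1] for the model (4)–(5). A bar marks a predicted quantity, a breve the result of CI, and a hat the posterior. The errors are $\bar\xi_i=x_i-\bar x_i$, and likewise $\breve\xi_i$ and $\hat\xi_i$.

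### A. Local Propagation
$$\bar x_i(k+1)=A\hat x_i(k),\qquad\bar P_i(k+1)=A\hat P_i(k)A^\top+Q_i(k).\tag{6}$$

### B. Covariance Intersection for Relative Measurements

The *message* from $j$ to $i$ is a pose and its covariance:
$$z_{ij}=J\bar x_j+y_{ij},\qquad S_{ij}=J\bar P_jJ^\top+R_{ij}.\tag{7}$$
Given deterministic weights $\alpha_{ii}(k)>0$ and $\alpha_{ij}(k)\ge0$ with sum one, agent $i$ computes
$$\begin{aligned}\breve P_i^{-1}&=\alpha_{ii}\bar P_i^{-1}+\sum_{j\in\mathcal N_i}\alpha_{ij}J^\top S_{ij}^{-1}J,\\ \breve x_i&=\bar x_i+\breve P_i\sum_{j\in\mathcal N_i}\alpha_{ij}J^\top S_{ij}^{-1}(z_{ij}-J\bar x_i).\end{aligned}\tag{8}$$
Weights computed from the covariance matrices are deterministic in this sense.

### C. Kalman Update for Environmental Measurements

If $y_{if}$ is available, then
$$\hat P_i^{-1}=\breve P_i^{-1}+J^\top R_{if}^{-1}J,\qquad\hat x_i=\breve x_i+\hat P_iJ^\top R_{if}^{-1}(y_{if}-J\breve x_i).\tag{9}$$
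Otherwise $(\hat x_i,\hat P_i)=(\breve x_i,\breve P_i)$.

### D. The Weight Schedule

Level $d$ is assigned the period and self-weight
$$L_d\triangleq32B\,2^{\lfloor\log_2d\rfloor},\qquad\epsilon_d\triangleq B/L_d .\tag{10}$$
For each $o\in\{0,L_d,2L_d,\dots\}$, the *slot of level $d$ with origin $o$* consists of the $B$ steps
$$o+(d-1)B,\ \dots,\ o+dB-1 .$$
Since $L_d$ divides $L_{d+1}$, each slot of level $d+1$ immediately follows a slot of level $d$. Fusions therefore travel outward as pulses.

> **Algorithm 1: Scheduled DInCIKF** (agent $i$ of level $d$, step $k$)
>
> **Step 1: Prediction.** If $k\ge1$, obtain $\bar x_i(k)$ and $\bar P_i(k)$ from (6).
>
> **Step 2: CI update.** Suppose $d\ge2$, $k$ lies in a slot of level $d$, and $k$ is the first step of that slot at which $\mathcal N_i(k)$ contains an agent of level $d-1$. Then choose one such agent $j$ and apply (8) with $\alpha_{ii}=\epsilon_d$ and $\alpha_{ij}=1-\epsilon_d$. In all other cases take $\alpha_{ii}=1$.
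>
> **Step 3: KF update.** Apply (9) if $y_{if}(k)$ is available.

By Assumption 2, an agent of level $d\ge2$ fuses exactly one message in each of its slots. The schedule uses $B$, the levels and a common clock. It does not use $n$ or the noise parameters.

## V. Theoretical Analysis

### A. Consistency Analysis

The next lemma is [1, Theorem 1]. We include the proof to confirm that it allows correlated process noises.

**Lemma 3.** *Under Assumption 1, for any weights as in (8), the matrices $\bar P_i(k)$ and $\hat P_i(k)$ are consistent for $\bar\xi_i(k)$ and $\hat\xi_i(k)$.*

*Proof.* Suppose all $\bar P_j(k)$ are consistent. Then $\eta_{ij}\triangleq J\bar\xi_j+n_{ij}$ satisfies $\operatorname{Cov}(\eta_{ij})\le S_{ij}$. By (8),
$$\breve P_i^{-1}\breve\xi_i=\alpha_{ii}\bar P_i^{-1}\bar\xi_i+\sum_j\alpha_{ij}J^\top S_{ij}^{-1}\eta_{ij}.$$
Convexity of $x\mapsto xx^\top$ gives $\operatorname{Cov}(\breve P_i^{-1}\breve\xi_i)\le\breve P_i^{-1}$, so $\breve P_i$ is consistent. Steps (9) and (6) preserve consistency, because each introduces a zero-mean noise independent of the current error. ∎

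### B. Stability Analysis

Put $\nu\triangleq16\bar q+\bar r$.

**Theorem 1 (Stability with a rate).** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\operatorname{Cov}\big(\hat\xi_i(k)\big)\le C\,\frac{\nu^2}{q}\,W_{Bd_i},\qquad\hat P_i(k)\le C\,\nu\,d_i\,W_{Bd_i}\tag{11}$$
*for every agent $i$ and every $k\ge65Bd_i^2$. The constant $C$ is absolute.*

In particular, the error is bounded in mean square over all $k\ge0$. By Lemma 2, the first bound in (11) gives the following orders.

| Component of the invariant error | Mean square |
|---|---|
| attitude, vertical velocity | $O(Bd_i)$ |
| horizontal velocity, vertical position | $O((Bd_i)^3)$ |
| horizontal position | $O((Bd_i)^5)$ |

The proof follows a pulse through the levels, in coordinates adapted to its period. One hop increases the message covariance by only $O(\epsilon_d)$. Each doubling of the period then cancels the increase accumulated since the previous doubling.

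By *$L$-scaled coordinates* we mean $x\mapsto D_L^{-1}x$, with poses scaled by the leading $6\times6$ block of $D_L$. By Lemma 2(i), equations (6)–(9) keep their form in these coordinates, with
$$A=\Phi(1/L),\qquad Q_i\le(\bar q/L)I,\qquad R_{ij},R_{if}\le(\bar r/L)I.\tag{12}$$

The one-hop estimate is the following lemma, proved in the Appendix.

**Lemma 4.** *Fix $d$, put $\epsilon=\epsilon_d$, and use $L_d$-scaled coordinates. Suppose an agent fuses one message with self-weight $\epsilon$ at each of the times $t'<t<t''$, which lie in three consecutive slots of level $d$, and makes no other update in $[t',t'']$. Suppose the message covariances at $t'$ and $t$ have norm at most $\mu\le\nu$. Then:*

*(a) any message the agent sends at a time $t+\tau$, $1\le\tau<2B$, has covariance of norm at most $\mu+14\nu\epsilon$;*

*(b) $\hat P(k)\le C\nu\epsilon^{-1}I$ for $t\le k<t''$;*

*(c) if $\bar P(t)$ and $\hat P(t)$ are consistent, then $\operatorname{Cov}(\hat\xi(k))\le C\nu^2q^{-1}I$ for $t\le k<t''$.*

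*Proof of Theorem 1.* We first bring level 1 within the scope of Lemma 4. For each agent of level 1, define an auxiliary covariance recursion with the same initial value and the same prediction step. At the first environmental measurement of each slot it applies
$$P\mapsto\big(\epsilon_1P^{-1}+(1-\epsilon_1)J^\top R_{if}^{-1}J\big)^{-1},$$
and it makes no other update. All these maps are monotone in $P$, and the actual agent retains at least as much information at every step. Hence the auxiliary covariances dominate the actual ones. Parts (a) and (b) of Lemma 4 concern only covariances, so they apply to level 1 with $R_{if}$ as the message covariance.

For $2^m\le d<2^{m+1}$, set
$$\mu_d\triangleq\nu\Big(\frac12+14(d-2^m)\epsilon_d\Big),\qquad o_d\triangleq\sum_{a=1}^{d-1}L_a .$$
Since $\epsilon_d=2^{-m}/32$, we have
$$\mu_d+14\nu\epsilon_d\le\nu\Big(\frac12+\frac{14}{32}\Big)<\nu.\tag{13}$$

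We claim that every message fused in a level-$d$ slot with origin at least $o_d$ has $L_d$-scaled covariance of norm at most $\mu_d$.

For $d=1$, (12) bounds this norm by $\bar r/32\le\mu_1$. Assume the claim for $d$, and take a slot of level $d+1$ with origin $o\ge o_d+L_d$. The sender has level $d$, and it has fused messages in its slots with origins $o-L_d$ and $o$. The claim applies to both. The message in question is sent between $1$ and $2B-1$ steps after the second fusion. By Lemma 4(a), its $L_d$-scaled covariance has norm at most $\mu_d+14\nu\epsilon_d$. There are two cases.

- If $d+1<2^{m+1}$, then $L_{d+1}=L_d$, and this bound equals $\mu_{d+1}$.
- If $d+1=2^{m+1}$, then $L_{d+1}=2L_d$. By Lemma 2(ii), the change of scale divides the norm by at least 2. By (13), the result is at most $\nu/2=\mu_{d+1}$.

This proves the claim.

Since $L_a\le32Ba$, the second slot of level $d$ with origin at least $o_d$ ends before step
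$$o_d+2L_d+dB\le16Bd(d-1)+65Bd\le65Bd^2 .$$
From then on, Lemma 4 applies between any two successive fusions. Undoing the scaling in part (b) gives
$$\hat P_i(k)\le C\nu\epsilon_d^{-1}D_{L_d}^2 .$$
For $d\ge2$, part (c) and Lemma 3 give
$$\operatorname{Cov}(\hat\xi_i(k))\le C\nu^2q^{-1}D_{L_d}^2 .$$
For $d=1$, the second inequality follows from the first and Lemma 3, because $\epsilon_1^{-1}=32$ and $\nu\ge q$. Finally, $\epsilon_d^{-1}\le32d$, and Lemma 2 gives $D_{L_d}^2\le32^5D_{Bd}^2\le CW_{Bd}$. ∎

### C. Optimality Analysis

**Definition 2.** An estimator is *one-hop* if the knowledge of each agent at step $k$ is limited to the initial data, its own environmental measurements so far, all relative measurements made anywhere so far, and what it and its current neighbors knew at step $k-1$.

Such an estimator may be nonlinear and may use messages of any size. The DInCIKF is one-hop for every choice of weights.

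**Theorem 2 (Matching lower bound).** *Let $\bar{\mathcal G}$ be any graph with a spanning tree rooted at $f$, and let $d_i$ be the distance from $f$. Let $\bar{\mathcal G}(k)=\bar{\mathcal G}$ when $B$ divides $k$, with no edges at other steps. For any covariances as in Assumption 1, there are jointly Gaussian process noises satisfying that assumption for which every one-hop estimator has*
$$\operatorname{Cov}\big(x_i(k)-\hat x_i(k)\big)\ge qW_{B(d_i-1)}\ge c\,q\,W_{Bd_i}$$
*whenever $d_i\ge2$ and $k\ge Bd_i$. For Gaussian process noises that are independent across agents, the same holds with $q/n$ in place of $q$.*

*Proof.* Take $w_i(k)=w(k)+\tilde w_i(k)$, where $w(k)\sim\mathcal N(0,qI)$ and $\tilde w_i(k)\sim\mathcal N(0,Q_i(k)-qI)$ are all independent. The differences $x_i-x_j$ do not involve $w$, so no relative measurement does.

Let $T=B(d_i-1)$. An environmental measurement needs at least $T$ steps to reach agent $i$. Hence $\hat x_i(k)$ does not depend on $w(k-T),\dots,w(k-1)$. These variables enter $x_i(k)$ only through the summand
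$$\sum_{a=0}^{T-1}A^aw(k-1-a).$$
This summand has zero mean and covariance $qW_T$, and it is independent of the rest of the error. This proves the first inequality. The second follows from Lemma 2, since $T\ge Bd_i/2$.

In the independent case, write $w_i=u_i+\tilde w_i$ with independent $u_i\sim\mathcal N(0,qI)$. The mean $w=\frac1n\sum_iu_i$ has covariance $(q/n)I$ and is independent of the family $(w_i-w)_i$. The same argument applies. ∎

For $B=1$, Theorem 2 covers every network admitted in [1]. On the networks of Theorem 2, the two theorems determine the minimax error at depth $d\ge2$ in every direction, up to the factor $C\nu^2/q^2$.

### D. Limits of Conventional Weights

The next result shows that the usual hypotheses on the weights cannot give a polynomial bound on the filter covariance. Let $\sigma_i(k)$ be the diagonal entry of $\bar P_i(k)$ for the vertical position.

**Theorem 3.** *Let Assumption 1 hold. Let the graph be fixed, with a spanning tree rooted at $f$, and let $d_i$ be the distance from $f$.*

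*(a) If the weights are constant in time, then $\liminf_k\sigma_i(k)\ge q\,2^{d_i-1}$ for every $i$.*

*(b) Let $0<\beta<1$. If $\alpha_{jj}(k)\le1-\beta$ for all $k$ and all $j$ with $d_j\ge2$, then $\liminf_k\sigma_i(k)\ge q\,(1-\beta/2)^{-(d_i-1)}$ for every $i$.*

*Proof.* For scalars $p,v$, let $x(p,v)=(0,pe,ve)$, so that $A^{-1}x(p,v)=x(p-v,v)$. Define
$$V_{i,k}(p,v)=x(p,v)^\top\bar P_i(k)^{-1}x(p,v),\qquad\lambda_i(k)=\min_vV_{i,k}(1,v).$$
For $k\ge1$ we have $\bar P_i(k)\ge qI$, so $\lambda_i(k)\le1/q$.

Recall that $H^\top(HPH^\top)^{-1}H\le P^{-1}$ whenever $P>0$ and $H$ has full row rank. Letting $H$ select the vertical position gives $\sigma_i(k)\ge1/\lambda_i(k)$. Taking $H=J$, and noting that $Jx(p,v)$ does not depend on $v$, gives
$$x(p,v)^\top J^\top S_{ij}^{-1}Jx(p,v)\le p^2\lambda_j(k).$$

Let $d_i\ge2$ and $\Lambda_i(k)=\max_{j\in\mathcal N_i}\lambda_j(k)$. Agent $i$ has no environmental measurement, and $\bar P_i(k+1)\ge A\hat P_i(k)A^\top$. Therefore
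$$V_{i,k+1}(p,v)\le\alpha_{ii}(k)V_{i,k}(p-v,v)+(1-\alpha_{ii}(k))(p-v)^2\Lambda_i(k).\tag{14}$$

Fix $k$, and extend $\alpha_{ii}$ to negative times by the value $\alpha_{ii}(0)$. Let $\tau\ge1$ be an integer random variable with
$$\Pr(\tau>s)=\omega_s\triangleq\prod_{a=1}^s\alpha_{ii}(k-a).$$
Iterating (14) gives, for every $v$,
$$\lambda_i(k)\le\sum_{s=1}^k\Pr(\tau=s)(1-sv)^2\Lambda_i(k-s)+\omega_kV_{i,0}(1-kv,v).\tag{15}$$

Suppose $\alpha_{ii}\le1-\beta$ at all times. Then $\omega_{s+1}\le(1-\beta)\omega_s$, and so
$$\sum_{s\ge0}s\,\omega_s=\sum_{a\ge1}\sum_{s\ge a}\omega_s\le\frac1\beta\sum_{a\ge1}\omega_a\le\frac{1-\beta}{\beta}\,\mathbf E\tau .$$
Hence $\mathbf E\tau^2=\sum_{s\ge0}(2s+1)\omega_s\le\frac{2-\beta}{\beta}\mathbf E\tau$. With $v=\beta/(2-\beta)$ we obtain
$$\mathbf E(1-v\tau)^2\le1-v\,\mathbf E\tau .$$
In case (b), the right side is at most $\rho\triangleq1-\beta/2$. In case (a) with $\alpha_{ii}<1$, take $\beta=1-\alpha_{ii}$. Then $\mathbf E\tau=1/\beta$, and the right side is at most $\rho\triangleq1/2$.

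The sequence $\Lambda_i$ is bounded and $\omega_s\le(1-\beta)^s$. So the last term of (15), and the sum of the terms with $s>k/2$, tend to zero as $k\to\infty$. Writing $\lambda_i^*=\limsup_k\lambda_i(k)$, we get
$$\lambda_i^*\le\rho\max_{j\in\mathcal N_i}\lambda_j^*.$$
This also holds if $\alpha_{ii}\equiv1$, since (15) with $v=1/k$ then gives $\lambda_i^*=0$.

Every $j\in\mathcal N_i$ has $d_j\ge d_i-1$. Induction on $d$ now yields $\max\{\lambda_i^*:d_i\ge d\}\le\rho^{d-1}/q$, which proves both parts. ∎

## VI. Examples

Theorem 3 concerns the covariance that the filter reports. The two examples below concern the true error.

Both use the fixed path $f\to1\to2\to\cdots$, with all noise covariances equal to the identity. The noises and initial errors are independent, centered and Gaussian. The initial errors have covariances $\bar P_i(0)$, which are multiples of the identity. Every filter covariance is then block diagonal with respect to the vertical pair $(p_3,v_3)$ and the other seven coordinates. On the vertical pair, the transition and measurement matrices are
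$$A_0=\begin{bmatrix}1&h\\0&1\end{bmatrix},\qquad H=[1\ \ 0],$$
where $h=\Delta t$ in physical units and $h=1$ in the units of (2).

### A. Inverse-Trace Weights

Reference [1] uses the fast CI rule of Niehsen [13], which weights each estimate by the reciprocal of the trace of its covariance. Applied to the matrices fused in (8), with a single neighbor $j$, the rule is
$$\alpha_{ii}=\frac{\operatorname{tr}S_{ij}}{\operatorname{tr}S_{ij}+\operatorname{tr}\bar P_i},\qquad\alpha_{ij}=1-\alpha_{ii}.\tag{16}$$
Traces depend on units, so here we use the physical matrix (1).

**Proposition 1.** *Take three agents, $\Delta t=0.01$, $|g|\le10$, $\bar P_1(0)=\bar P_3(0)=I$ and $\bar P_2(0)=MI$. If $M$ is large enough, the rule (16) gives $\mathbf E\|\hat\xi_3(k)\|^2\to\infty$.*

*Proof.* We show that the covariance of agent 2 explodes, so that agent 3 effectively stops listening to it.

*Agent 1* runs an exact Kalman filter, so its prediction is at least as good as any other. For $k\ge2$, use its attitude and position measurements to predict $\theta(k)$ by $y_\theta(k-1)$, and $p(k)$ by
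$$2y_p(k-1)-y_p(k-2)+h^2g^\wedge y_\theta(k-2).$$
By (1), the error variances per axis are $2$ and at most $7+h^2+\frac54h^4|g|^2<8$, respectively. The bounds $2$ and $8$ also hold for $k=0,1$, since $\bar P_1(0)=I$ and $\bar P_1(1)\le AA^\top+I$. Thus $\operatorname{tr}S_{21}\le36$ at all times, and the vertical position entry of $S_{21}$ is at most 9.

*Agent 2.* Let $a_k$ and $b_k$ be the position and velocity variances in the vertical block of $\bar P_2(k)$. Let $\kappa_k$ be the determinant of that block divided by $a_k$. For $M\ge10^6$ we claim that
$$b_k\ge100^kM,\qquad\kappa_k\ge3600,\qquad a_k\ge10^{-5}\,100^kM .$$
This holds at $k=0$. If it holds at $k$, then $\alpha_{22}\le36/b_k\le0.1$. By Lemma 1, the posterior position variance is at most 10. The velocity entry of the posterior information matrix is $\alpha_{22}/\kappa_k$. So the posterior velocity variance satisfies
$$\hat b\ge\kappa_k/\alpha_{22}\ge100\,b_k .$$
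Prediction gives $b_{k+1}=\hat b+1$ and
$$\tfrac12h^2\hat b-10\le a_{k+1}\le21+2h^2\hat b .$$
Since $\det(X+I)\ge1+\operatorname{tr}X$ for $X\ge0$, the new determinant is at least $b_{k+1}$. Hence $\kappa_{k+1}\ge b_{k+1}/(21+2h^2b_{k+1})\ge3600$. Also $a_{k+1}\ge10^{-5}\hat b$, because $\hat b\ge10^8$. The claim follows.

*Agent 3.* Put $t_k=(1-\alpha_{33})/\alpha_{33}$. By (16), $t_k\le\operatorname{tr}\bar P_3(k)/a_k$. Since $\hat P_3\le(1+t_k)\bar P_3$,
$$\bar P_3(k)\le\prod_{l<k}(1+t_l)\;W_{k+1}.$$
Here $W_k$ is formed with the matrix (1) and grows polynomially. As long as the product is at most 2,
$$t_k\le\frac{2\cdot10^5\operatorname{tr}W_{k+1}}{100^kM}.$$
Choose $M$ so that the right sides sum to at most $\log2$. By induction, the product never exceeds 2.

Let $S\ge1$ be the vertical position entry of $S_{32}$. The vertical gain in (8) has norm at most $t_k\|\bar P_3\|/S$. By Lemma 3, the vertical innovation has $L^2$ norm at most $S^{1/2}+\|\bar P_3\|^{1/2}$. The $L^2$ norms of the vertical corrections are therefore summable over $k$.

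The vertical velocity error of agent 3 is the sum of its initial value, these corrections, and $k$ independent noises of unit variance. Its $L^2$ norm is thus at least $\sqrt k-O(1)$. ∎

This example meets the graph and initialization hypotheses of [1, Theorem 2]. The proof given there needs $\inf_k\alpha_{22}(k)>0$, which fails here.

### B. A Common Constant Weight

**Proposition 2.** *Use the units of (2), and let $\alpha_{ii}\equiv\alpha\in(0,1)$ for all $i\ge2$. There is $\gamma>1$, depending on $\alpha$, such that $\liminf_k\mathbf E\|\hat\xi_d(k)\|^2\ge\gamma^d$ for all sufficiently large $d$.*

*Proof.* We work in the vertical block. For $d\ge2$, the covariance follows the Riccati recursion of the observable pair $(A_0/\sqrt\alpha,H)$. Its process covariance is $I$, and its measurement variance is
$$r_d(k)=\frac{\alpha}{1-\alpha}\big(\sigma_{d-1}(k)+1\big).$$

We use standard facts about this recursion [14]. For a constant measurement variance it converges to the stabilizing solution, which depends continuously on that variance. By monotonicity, convergence persists when the variance merely converges. The closed-loop eigenvalues are the stable eigenvalues of the associated symplectic matrix.

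By induction on $d$, starting from the Kalman filter of agent 1, $r_d(k)$ and the gain converge to limits $r_d$ and $K_d$. By Theorem 3(a), $r_d\to\infty$. Divide the algebraic Riccati equation by $r_d$, so that its process covariance tends to zero. Its symplectic matrix then tends to a block triangular matrix with double eigenvalues $\alpha^{1/2}$ and $\alpha^{-1/2}$. Hence the characteristic polynomial $\chi_d$ of the stable matrix $A_0(I-K_dH)$ tends to $(z-\alpha)^2$.

With the limiting gain, the transfer function from the incoming message error to $H\bar\xi_d$ is
$$F_d(z)=1-\frac{(z-1)^2}{\chi_d(z)}.$$
It converges uniformly on the unit circle to $F(z)=1-(z-1)^2/(z-\alpha)^2$, and
$$F(\mathrm e^{\mathrm i\omega})=1+\frac{\omega^2}{(1-\alpha)^2}+O(\omega^3).$$
So there is a closed arc on which $|F_d|^2\ge\gamma_0>1$ for all large $d$. Each $F_d$ is a nonzero rational function, since $F_d(1)=1$. We may therefore shrink the arc to avoid the zeros of the finitely many remaining $F_d$.

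The limiting error system of the first $d$ agents is block triangular and stable, so their error covariance converges to its stationary value. The noise $n_{21}$ alone contributes
$$\frac1{2\pi}\int_{-\pi}^{\pi}|F_2\cdots F_d|^2\,d\omega$$
to the variance of $H\bar\xi_d$. This is at least a fixed positive multiple of $\gamma_0^d$. Since $\bar\xi_d(k+1)=A_0\hat\xi_d(k)+w_d(k)$, the result holds for any $\gamma\in(1,\gamma_0)$. ∎

## VII. Conclusion and Future Work

In the linearized model, a periodic choice of CI weights turns the boundedness statement of [1] into a bound that is polynomial in the depth and uniform over the network. The bound holds for intermittent links under Assumption 2, and it has minimax order on every fixed network. Constant weights give an exponentially large reported covariance, and inverse-trace weights can lose stability.

Several questions remain open. We have not optimized the constants, and we do not treat the full nonlinear filter or IMU biases. For process noises that are independent across agents, our upper and lower bounds differ by a factor of order $n$. We also do not know whether the extra factor $d_i$ in the bound on $\hat P_i$ can be removed by choosing the weights alone.

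## VIII. Appendix: Technical Support for the Proof of Theorem 1

### A. Supporting Lemmas

*Proof of Lemma 1.* Denote the right side of the inequality by $\Sigma$. Fix a vector $z$, and put $x=PM^\top z$ and $\sigma=z^\top MPM^\top z=x^\top P^{-1}x$. By the Cauchy–Schwarz inequality,
$$\sigma=z^\top M_1x+z^\top M_2Jx\le(z^\top\Sigma z)^{1/2}\big(\epsilon\,x^\top\bar P^{-1}x+(1-\epsilon)x^\top J^\top S^{-1}Jx\big)^{1/2}.$$
The last factor is $\sigma^{1/2}$, so $\sigma\le z^\top\Sigma z$. ∎

*Proof of Lemma 2.* Inspection of (2) and (3) gives $D_T^{-1}ND_T=N/T$. Parts (i) and (ii) follow from this and from the diagonal form of $D_T$.

For (iii), write
$$D_T^{-1}W_TD_T^{-1}=\frac1T\sum_{a=0}^{T-1}\Phi(a/T)\,(TD_T^{-2})\,\Phi(a/T)^\top .$$
As $T\to\infty$, the matrix $TD_T^{-2}$ tends to the projection $E$ onto the coordinates $\theta$ and $v_3$. The right side therefore tends to $\int_0^1\Phi(s)E\Phi(s)^\top ds$. This Gramian is positive definite, because the ranges of $E$, $NE$ and $N^2E$ span $\mathbb R^9$. A sequence of positive definite matrices with a positive definite limit lies between $cI$ and $CI$. ∎

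### B. Proof of Lemma 4

Write $L=L_d$, $\bar P=\bar P(t)$, $\hat P=\hat P(t)$ and $u=(t-t')/L$. Then $|u-1|<\epsilon\le1/32$. Let $J_p$ and $J_v$ select the position and the velocity, and define
$$Z\triangleq J_p\Phi(-u)=\big[\tfrac12u^2e^\wedge\ \ \ I\ \ -uI\big],\qquad G_0\triangleq\big[\tfrac12ue^\wedge\ \ \ u^{-1}I\big].$$
These matrices satisfy
$$J_v=G_0J-u^{-1}Z.\tag{17}$$
This identity recovers the velocity from the present pose and the position at the previous fusion.

Lemma 1 with $M_1=0$ and $M_2=I$ gives
$$J\hat P(t')J^\top\le\frac{\mu}{1-\epsilon}I,\qquad J\hat PJ^\top\le\frac{\mu}{1-\epsilon}I.\tag{18}$$
There are $uL$ prediction steps between $t'$ and $t$. Moreover $Z\Phi(u)=J_p$ and $\|J_p\Phi(s)\|\le1+s^2/2$. Since $u(1+u^2/2)^2<3$, (12) and (18) yield
$$Z\bar PZ^\top\le\zeta I,\qquad\zeta\triangleq\frac{\mu}{1-\epsilon}+3\bar q\le2\nu.\tag{19}$$
This bound does not involve the velocity covariance at $t'$, which is why the initialization is forgotten.

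*Part (a).* Let $s=\tau/L<2\epsilon$. By (2) and (17),
$$J\Phi(s)=M_sJ-\frac su\begin{bmatrix}0\\Z\end{bmatrix},\qquad M_s=\begin{bmatrix}I&0\\ \frac12s(s+u)e^\wedge&(1+\frac su)I\end{bmatrix}.$$
From $\epsilon\le1/32$ we get
$$\|M_s\|\le1+\frac su+\frac{s(s+u)}2\le1+3.2\epsilon,\qquad\|M_s\|^2\le1+6.72\epsilon,\qquad\frac{s^2}{u^2\epsilon}\le4.27\epsilon .$$
Lemma 1 and (19) now give
$$\begin{aligned}\|J\Phi(s)\hat P\Phi(s)^\top J^\top\|&\le\frac{\|M_s\|^2\mu}{1-\epsilon}+\frac{s^2\zeta}{u^2\epsilon}\\&\le\frac{1+11\epsilon}{1-\epsilon}\mu+13\epsilon\bar q\le(1+13\epsilon)\mu+13\epsilon\bar q .\end{aligned}$$
The agent only predicts during these $\tau$ steps, because $t''-t>31B$. By (12), the process noise adds at most $s(1+s+s^2/2)^2\bar q\le3\epsilon\bar q$. The relative measurement adds at most $\bar r/L\le\epsilon\bar r$. The total is at most
$$(1+13\epsilon)\mu+\epsilon\nu\le\mu+14\nu\epsilon .$$

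*Part (b).* By (17),
$$I_9=(J^\top+J_v^\top G_0)J-u^{-1}J_v^\top Z .$$
Since $\|G_0\|\le2$, Lemma 1 and (19) give $\hat P\le C\nu\epsilon^{-1}I$. Fewer than $2L$ prediction steps follow before $t''$. They multiply the norm by at most 25 and add at most $50\bar q$.

*Part (c).* Define
$$G\triangleq J_v\bar PJ^\top(J\bar PJ^\top)^{-1},\qquad\Pi\triangleq J_v-GJ,$$
so that $\Pi\bar PJ^\top=0$. By (17), $-u^{-1}Z=\Pi+(G-G_0)J$. With (19), this gives
$$\Pi\bar P\Pi^\top+(G-G_0)J\bar PJ^\top(G-G_0)^\top=u^{-2}Z\bar PZ^\top\le3\nu I.\tag{20}$$
At least $L/2$ prediction steps separate $t'$ from $t$. By Lemma 2,
$$\bar P\ge qD_L^{-1}W_{L/2}D_L^{-1}\ge cqI .$$
Hence (20) implies $\|G-G_0\|^2\le C\nu/q$. Consequently $\Gamma\triangleq J^\top+J_v^\top G$ satisfies $\|\Gamma\|^2\le C\nu/q$.

Next, by (8), the vector $\hat P^{-1}(\hat\xi-\bar\xi)$ lies in the range of $J^\top$. So do the columns of $\hat P^{-1}-\epsilon\bar P^{-1}$. Thus $\hat\xi-\bar\xi$ lies in the range of $\bar PJ^\top$, and
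$$\Pi\hat\xi(t)=\Pi\bar\xi(t).$$
In other words, CI inflates the reported covariance of this component by $1/\epsilon$ but leaves the component itself unchanged.

Since $I_9=\Gamma J+J_v^\top\Pi$, we have $\hat\xi(t)=\Gamma J\hat\xi(t)+J_v^\top\Pi\bar\xi(t)$. Consistency, (18) and (20) give
$$\operatorname{Cov}(\hat\xi(t))\le2\,\Gamma J\hat PJ^\top\Gamma^\top+2J_v^\top\Pi\bar P\Pi^\top J_v\le C\frac{\nu^2}{q}I.\tag{21}$$
As in part (b), prediction up to $t''$ changes only the constant. ∎

**Remark 2.** An agent of level $d\ge2$ can compute the middle expression in (21) from its own matrices and propagate it by (6). This supplies a consistent output covariance of order $W_{Bd}$ without altering the filter or its messages.
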